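# On the Rate of Identification of Bayesian Semiparametric Rasch Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many binary items do not identify the ability distribution $G$ in the Rasch model. We determine how much of $G$ is left undetermined by $n$ items when $G$ is drawn from a Dirichlet process. We assume that one difficulty is fixed, that the empirical distribution of the difficulties converges in Wasserstein distance, and that the base measure is regular (for instance, normal). In prior probability, and with unlimited examinees, a value of the distribution function or a quantile is recovered with error $\exp\{-n\kappa+o(n)\}$, and no estimator has a larger exponent. The exponent $\kappa$ depends on the ability level and solves a linear integral equation with a logarithmic kernel. For quantiles and Wasserstein-type distances, the classical identified set shrinks with exactly half the Bayesian exponent. Under the usual Polya tree prior, the Wasserstein error of every estimator is at least of order $1/(n\log n)$.

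**Keywords:** Bayesian identification, partial identification, Rasch model, Dirichlet processes, Polya tree processes, moment problem

## 1 Introduction

In the Rasch model, an examinee of ability $\theta$ solves an item of difficulty $\beta_j$ with probability $\Psi(\theta-\beta_j)$, where $\Psi(u)=e^u/(1+e^u)$. In its Bayesian semiparametric version, the abilities are drawn from a distribution $G$ that has a nonparametric prior, usually a Dirichlet process (DP) or a Polya tree (PT).

San Martín, Jara, Rolin and Mouchart (2008, 2011) studied the identification of this model. They showed that $n$ items identify the differences between difficulties and finitely many characteristics of $G$. They also showed that infinitely many items with iid difficulties identify $G$, once the origin of the scale is fixed. They use Bayesian identification, which depends on the prior and is weaker than the classical notion. Their results leave three questions open. How close does a finite test come to identifying $G$? Does the answer depend on the prior? Does it depend on the notion of identification?

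The quantitative results known to us concern worst cases. With equal difficulties the test reveals $n$ moments, which determine a distribution on $[0,1]$ up to a Wasserstein distance of order $1/n$ (Kong and Valiant, 2017; Vinayak et al., 2019). Polynomial barriers also hold for Hölder mixing densities (Lee and Kennedy, 2026) and for the mass above a threshold (Lin et al., 2026). Faster rates are known for smooth averages in logit panels (Chernozhukov et al., 2013). Cui and Xu (2026) bound the ambiguity of the item parameters in general binary latent variable models by $\exp\{-c(\log n)^2\}$. At the other extreme, a distribution with at most $n/2$ atoms is determined exactly (see Lindsay et al., 1991). A DP trajectory has a dense set of atoms, and none of these results gives its rate.

We show that under a DP prior with a regular base measure the ambiguity is exponentially small, and we find the exact exponent for both notions of identification. The two exponents agree for the proportion of examinees below a cut-off. They differ by a factor of two for quantiles and for Wasserstein-type distances. The central result is a lower bound valid for every estimator and every number of examinees. It is proved by moving the atoms of $G$ along a flow that fixes the sampling distribution and almost preserves the prior. For the PT prior we prove a lower bound of order $1/(n\log n)$, so the exponential rate depends on the prior.

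Several ingredients are classical. These include the Markov–Stieltjes inequalities and the duality for the largest admissible atom (Karlin and Studden, 1966). Interpolation at the atoms is a standard way of comparing mixing distributions (e.g., Wu and Yang, 2020), and the square-root loss caused by splitting an atom is familiar from Chen (1995). Logarithmic potential theory governs discrete orthogonal polynomials (Rakhmanov, 1996; Baik et al., 2003). There, discreteness imposes an upper constraint on the equilibrium measure, whereas here it produces a linear equation. Moon and Schorfheide (2012) showed that credible sets can lie strictly inside identified sets.

Section 2 describes the model and the two notions of identification. Section 3 gives the hypotheses and defines the exponent. The results are stated in Section 4 and discussed in Section 5. Complete proofs are in the Appendix.

## 2 The Model and the Identification Concepts

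### 2.1 The Semiparametric Rasch Model

Abilities are iid from $G$. Given the abilities, the responses are independent with $Y_{ij}\sim\text{Bernoulli}(\Psi(\theta_i-\beta_j))$, $1\le j\le n$. We fix $\beta_1$, so that all difficulties are identified (San Martín et al., 2008, Theorem 2). We may therefore treat $\beta_1,\beta_2,\dots$ as a known sequence. If they are random and independent of $G$, we condition on them.

We use the scale $x=\Psi(\theta)$ and regard $G$ as a distribution on $(0,1)$. Its distribution function is $G(x)$, and its $p$-quantile is $\xi_p(G)=\inf\{x:G(x)\ge p\}$. Put
$$q_\beta(x)=(1-x)\Psi(\beta)+x\Psi(-\beta),\qquad Q_N=\prod_{j\le N}q_{\beta_j},$$
and let $V_N$ be the space of functions $R/Q_N$, with $R$ a polynomial of degree at most $N$. These spaces are nested and contain the constants.

We have $\Psi(\theta-\beta)=x\Psi(-\beta)/q_\beta(x)$. Hence a response pattern with total score $s$ has conditional probability proportional to $x^s(1-x)^{n-s}/Q_n(x)$. These functions span $V_n$. The sampling distribution is thus equivalent to the integrals $\int f\,dG$, $f\in V_n$, of which $n$ are free (cf. Cressie and Holland, 1983).

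### 2.2 Classical Identification

The *identified set* $I_n(G)$ consists of all distributions $G'$ on $(0,1)$ such that $\int f\,dG'=\int f\,dG$ for every $f\in V_n$. We measure the failure of classical identification by the radius of this set around $G$.

### 2.3 Bayesian Identification

The minimal sufficient parameter is $\mathcal A_n=\sigma\{\int f\,dG:f\in V_n\}$. Bayesian identification would mean that $G$ is almost surely $\mathcal A_n$-measurable. As the number of examinees grows, the posterior converges to the conditional law of $G$ given $\mathcal A_n$. Let $G_n'$ be a draw from this limiting posterior, conditionally independent of $G$ given $\mathcal A_n$. We measure the failure of Bayesian identification by the distance from $G_n'$ to $G$.

**Definition 1** *An estimator $\widehat G_n$ is a random distribution that is a measurable function of the integrals $\int f\,dG$, $f\in V_n$, and of an independent auxiliary variable.*

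The draw $G_n'$ is an estimator. So is every procedure based on the responses of any number of examinees, since responses can be simulated from the sampling distribution.

## 3 The Prior and the Exponent

### 3.1 Hypotheses

We write $G\sim DP(MG_0)$ for the Dirichlet process with precision $M>0$ and base measure $G_0$. We assume:

**H1.** The empirical distribution of $\beta_1,\dots,\beta_n$ converges in Wasserstein-1 distance to a distribution $H$ with finite mean.

**H2.** On the $\theta$-scale, $G_0$ has a positive $C^1$ density $g_0$ with $g_0(\theta)\le Ce^{-|\theta|/2}$ and $|g_0'(\theta)/g_0(\theta)|\le Ce^{|\theta|}$.

H1 holds almost surely for iid difficulties with finite mean. H2 holds for every normal distribution.

### 3.2 The Exponent

**Proposition 1** *Under H1 and H2, there are a unique continuous function $\kappa$ on $[0,1]$ and a unique constant $c$ such that*
$$\kappa(x)=c+2M\int\log|x-y|\,\kappa(y)\,G_0(dy)-\int\log q_\beta(x)\,H(d\beta),\qquad \int\kappa\,dG_0=\frac1{2M}.\tag{1}$$
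*Moreover, $\kappa>0$ on $[0,1]$.*

Equation (1) can be read as follows. About $nM\kappa(x)G_0(dx)$ atoms in $dx$ have mass above $e^{-n\kappa(x)}$. The normalization says that there are about $n/2$ such atoms in all, which is as many as $n$ integrals can describe. The first equation says that a function with a double zero at each of them has a size inversely proportional to the masses of the remaining atoms.

## 4 Rates of Identification

Fix $x\in(0,1)$, $p\in(0,1)$ and an interval $J\subset(0,1)$ of positive length. We consider three discrepancies $d$, each with its own exponent $\kappa_d$.

| Case | $d(G,G')$ | $\kappa_d$ |
|---|---|---|
| (a) | $\lvert G(x)-G'(x)\rvert$ | $\kappa(x)$ |
| (b) | $\lvert\xi_p(G)-\xi_p(G')\rvert$ | $\kappa(\xi_p(G))$ |
| (c) | $\int_J\lvert G(y)-G'(y)\rvert\,dy$ | $\inf_J\kappa$ |

For $J=(0,1)$, case (c) is the Wasserstein-1 distance on the $x$-scale.

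### 4.1 Classical Identification under a Dirichlet Process

**Theorem 1** *Assume H1 and H2, and let $G\sim DP(MG_0)$. Then, in probability as $n\to\infty$,*
$$-\frac1n\log\sup_{G'\in I_n(G)}d(G,G')\longrightarrow\begin{cases}\kappa_d&\text{in case (a)},\\ \kappa_d/2&\text{in cases (b) and (c)}.\end{cases}$$

The competitors $G'$ are unrestricted and need not be discrete. The proof is in Section C.

### 4.2 Bayesian Identification under a Dirichlet Process

**Theorem 2** *Assume H1 and H2, and let $G\sim DP(MG_0)$. In each of the cases (a), (b) and (c):*

*(i) for every $\varepsilon>0$ and every sequence of estimators,*
$$\Pr\{d(G,\widehat G_n)\le e^{-n(\kappa_d+\varepsilon)}\}\longrightarrow0;$$

*(ii) the limiting posterior attains this bound: $-n^{-1}\log d(G,G_n')\to\kappa_d$ in probability.*

*Theorems 1 and 2 remain true for any prior on $(M,G_0)$ under which H2 holds almost surely, with $\kappa$ computed from the realized hyperparameters.*

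The main arguments are as follows (see Section D for the full proof).

(1) The atoms above the threshold $e^{-n\kappa}$ can be moved along an explicit flow that leaves the sampling distribution unchanged.

(2) The flow preserves volume in the coordinates (location, log-mass). For a short time it therefore almost preserves the prior.

(3) It carries mass across $x$ at speed at least $e^{-n\kappa(x)-o(n)}$. An estimator is constant along the flow and cannot follow this motion.

(4) A posterior draw is itself a DP trajectory, so its large atoms are well separated. It cannot split an atom of $G$, which removes the square-root loss of Theorem 1.

**Remark 1** The origin of the scale may be placed at a quantile of $G$, as in restriction (ii.3) of Theorem 3 of San Martín et al. (2008). After recentring the DP trajectory in this way, the difficulties are $\beta_j-\operatorname{logit}\xi_p(G)$. By case (b), their Bayesian exponent is $\kappa(\xi_p)$ and their classical exponent is $\kappa(\xi_p)/2$.

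### 4.3 The Choice of the Items

By (1), the $G_0$-average of the exponent is $1/(2M)$ for every $H$. Changing the difficulties can only redistribute it over the ability scale.

**Corollary 1** *Under H1 and H2, the exponent for the Wasserstein distance satisfies $\min\kappa\le1/(2M)$. Equality holds if and only if $G_0$ is, on the $\theta$-scale, the convolution of $H$ with the density $\{2\pi\cosh(\theta/2)\}^{-1}$.*

Such a convolution never has normal tails, so the inequality is strict for normal $G_0$. For an example of equality, take all $\beta_j=0$ and let $G_0$ be the arcsine law on $(0,1)$. The first $n$ moments of a DP trajectory then leave a Wasserstein ambiguity of $e^{-n/(4M)+o(n)}$ in the classical sense, and of $e^{-n/(2M)+o(n)}$ in the Bayesian sense.

### 4.4 Polya Tree Priors

Consider the PT built on the dyadic quantile partitions of $G_0$, with independent $\text{Beta}(c_0l^2,c_0l^2)$ branching variables at level $l$, where $c_0>0$. This is the specification used by San Martín et al. (2008).

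**Theorem 3** *Let $G$ have this prior, with $G_0$ satisfying H2, or a mixture of such priors. For any difficulties, any sequence of estimators, and $d$ as in case (c),*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \Pr\Big\{d(G,\widehat G_n)\le\frac{\varepsilon}{n\log n}\Big\}=0.$$

## 5 Concluding Remarks

By Theorems 2 and 3, no finite test identifies $G$ under the priors considered, even in the Bayesian sense. The two priors nevertheless approach identification at very different speeds. For an infinitely large sample, a DP posterior becomes exponentially concentrated as the test grows, whereas a PT posterior retains at least a polynomial spread.

The results are statements in prior probability, and they do not describe a DP posterior when the true $G$ is smooth. The lower bounds hold for every number of examinees, but attainment is shown only after that number has tended to infinity. For the PT we prove only a lower bound.

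# Appendix

Let $\omega$ be the arcsine law on $[0,1]$, and let $g$ be the density of $G_0$ on the $x$-scale. By H2, for every interval $I$,
$$G_0\le C\omega,\qquad G_0(I)\le C|I|^{1/2},\qquad |g'(x)/g(x)|\le C\{x(1-x)\}^{-2}.\tag{2}$$
Write $\rho=2M\kappa G_0$ and $v(z)=\int\log|q_\beta(z)|\,H(d\beta)$. For $x\in[0,1]$, the map $\beta\mapsto\log q_\beta(x)$ is 1-Lipschitz and bounded in modulus by $|\beta|+\log2$. Hence $v$ is continuous on $[0,1]$, and $N^{-1}\log Q_N\to v$ uniformly there by H1.

Constants and $o(n)$ terms may depend on $M$, $G_0$ and the difficulties.

## A Proofs of Proposition 1 and Corollary 1

### A.1 Existence and uniqueness

Let $Kf(z)=-\int\log|z-y|f(y)G_0(dy)$. This defines a bounded self-adjoint operator on $L^2(G_0)$. It is nonnegative because, for $|u|\le1$,
$$-\log|u|=(1-|u|)_++\int_0^1(s-|u|)_+\,s^{-2}ds,$$
and triangular kernels are positive definite.

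The first equation in (1) is therefore equivalent to $\kappa=(I+2MK)^{-1}(c-v)$. The second determines $c$, since $\langle1,(I+2MK)^{-1}1\rangle>0$.

For $a,b>0$ we have $|\log a-\log b|\le8|a-b|^{1/8}(a^{-1/8}+b^{-1/8})$. By (2) and Cauchy–Schwarz, $Kf$ is thus Hölder continuous on $\mathbb C$ for each $f\in L^2(G_0)$. So $\kappa$ is continuous. Since $\log q_\beta$ is 1-Lipschitz in $\theta$, we also get
$$|\kappa(x)-\kappa(x')|\le C|x-x'|^{1/8}+|\operatorname{logit}x-\operatorname{logit}x'|.\tag{3}$$

### A.2 Positivity

Let $U(z)=c+\int\log|z-y|\rho(dy)-v(z)$, so that $U=\kappa$ on $[0,1]$. The function $v$ is subharmonic. Since $\rho$ has total mass one, near infinity we have
$$U(z)=c+\int\log|1-y/z|\,\rho(dy)-\int\log|q_\beta(z)/z|\,H(d\beta).$$
Hence $U$ is lower semicontinuous on the Riemann sphere and superharmonic off $[0,1]$.

Suppose that its minimum $u_0$ is at most zero. If the minimum is attained off $[0,1]$, then $U\equiv u_0$ there. Lower semicontinuity gives $\kappa\le0$, contradicting (1). So $U>u_0$ off $[0,1]$, and $\kappa(x_0)=u_0$ for some $x_0\in[0,1]$.

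Let $\phi(z)=\int\log|z-y|\omega(dy)+\log4$ be the Green function of the complement of $[0,1]$. Choose $\eta>0$ such that $U-u_0\ge\eta$ on the ellipse $\{\phi=1\}$. By the minimum principle, $W=U-u_0-\eta\phi$ is nonnegative on $\{\phi\le1\}$. Also $W(x_0)=0$.

Since $\kappa(x_0)\le0$ and $G_0\le C\omega$, we have $\rho-\eta\omega\le-\eta\omega/2$ near $x_0$. On a small disc around $x_0$, the function $W$ is therefore superharmonic and not harmonic. But a nonnegative superharmonic function that vanishes at the centre of a disc vanishes identically. This is a contradiction. ■

### A.3 Proof of Corollary 1

The inequality follows from (1), with equality exactly when $\kappa$ is constant. By uniqueness, this happens exactly when $\int\log|x-y|G_0(dy)-v(x)$ is constant on $[0,1]$.

On the $\theta$-scale, $\omega$ has density $\{2\pi\cosh(\theta/2)\}^{-1}$. Let $\omega_\beta$ be its translate by $\beta$. The map $m(x)=x\Psi(-\beta)/q_\beta(x)$ carries $\omega_\beta$ to $\omega$, and
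$$m(x)-m(y)=\frac{\Psi(\beta)\Psi(-\beta)(x-y)}{q_\beta(x)q_\beta(y)}.$$
The potential of $\omega$ is constant on $[0,1]$. It follows that $\int\log|x-y|\omega_\beta(dy)=\log q_\beta(x)+C_\beta$, with $|C_\beta|\le C(1+|\beta|)$.

So the potential of $\omega_H=\int\omega_\beta H(d\beta)$ is $v$ plus a constant. If the same holds for $G_0$, then $G_0-\omega_H$ has mass zero and logarithmic energy zero. Both measures have finite energy, so they coincide (Saff and Totik, 1997, Lemma I.1.8). ■

## B Auxiliary Results

For $S=\{x_1<\dots<x_k\}\subset(0,1)$ and an integer $N$, define
$$P(z)=\prod_i(z-x_i),\qquad A(z)=e^{nc}\frac{P(z)^2}{Q_N(z)},\qquad a_i=e^{nc}\frac{P'(x_i)^2}{Q_N(x_i)}.$$

The first lemma is the Markov–Stieltjes inequality for the spaces $V_N$.

**Lemma 1** *If $N=2k\le n$, $x\in(0,1)\setminus S$ and $G'\in I_n(G)$, then $|G'(x)-G(x)|\le A(x)^{-1}\int A\,dG$.*

**Proof.** We first show that the derivative of a nonconstant $f\in V_N$ has at most $N-1$ zeros in $(0,1)$, counted with multiplicity. In the variable $t=e^\theta$, partial fractions give $f=\text{const}+\int_0^\infty e^{-ts}E(s)ds$. Here $E$ is a combination of $N$ functions $s^l\exp(-e^{\beta_j}s)$, with $l$ less than the multiplicity of $\beta_j$. Such an $E$ has at most $N-1$ real zeros. The Laplace transform of $sE(s)$ has no more zeros than $E$ has sign changes. For both facts see Pólya and Szegő (1976, Part V, Problems 75 and 80).

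Now let $f\in V_{2k}$ be the Hermite interpolant with $f=1$ at $x$ and at each $x_i<x$, with $f=0$ at each $x_i>x$, and with $f'(x_i)=0$ for all $i$. If no $x_i$ exceeds $x$, then $f\equiv1$. Otherwise Rolle's theorem gives $k-1$ further zeros of $f'$, one in each gap of $S\cup\{x\}$ except the gap starting at $x$.

These $2k-1$ zeros are therefore simple, and there are no others. So $f$ decreases on the exceptional gap, each $x_i$ is a local minimum, and $f\ge\mathbb 1_{(0,x]}$. By symmetry, $f-A/A(x)\le\mathbb 1_{(0,x)}$. Both $G(x)$ and $G'(x)$ lie between the $G$-integrals of these two functions. ■

Call $S$ *regular* if the points of $S\cup\{0,1\}$ are at least $n^{-6}$ apart and
$$\sup_x\big|\#(S\cap[0,x])-\tfrac n2\rho([0,x])\big|\le n^{4/5}.\tag{4}$$
Since $\rho$ has full support, the largest gap of a regular set tends to zero uniformly.

**Lemma 2** *Uniformly over regular $S$, over $|N-n|\le3n^{4/5}$, and over $x\in[0,1]$ and $i$,*
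$$A(x)=\operatorname{dist}(x,S)^2e^{n\kappa(x)+o(n)},\qquad a_i=e^{n\kappa(x_i)+o(n)}.$$

**Proof.** Let $\delta=n^{-6}/2$ and $\ell(y)=\log\max(|x-y|,\delta)$. Only the point of $S$ nearest to $x$ can be closer than $\delta$. Hence
$$\log\{|P(x)|/\operatorname{dist}(x,S)\}=\sum_i\ell(x_i)+O(\log n).$$
The supremum norm and total variation of $\ell$ are $O(\log n)$. Integration by parts and (4) give $\sum_i\ell(x_i)=\frac n2\int\ell\,d\rho+o(n)$. By (2), $\int\ell\,d\rho=\int\log|x-y|\rho(dy)+O(\delta^{1/2})$. Finally, $\log Q_N=nv+o(n)$. Substituting in (1) gives the first claim, and letting $x\to x_i$ gives the second. ■

Write $G=T^{-1}\sum w\delta_y$, where the pairs $(y,w)$ form a Poisson process with intensity $Mw^{-1}e^{-w}dw\,G_0(dy)$, and $T=\sum w$ (Ferguson, 1973). Put
$$h_\pm(y)=\exp\{-(n\pm n^{3/4})\kappa(y)\},$$
and let $S_\pm$ be the set of locations $y$ with $w>h_\pm(y)$. Thus $S_-\subset S_+$.

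Call a distribution *sparse* if its atoms of mass above $e^{-n^2}$ are at least $n^{-9}$ apart and its remaining mass is at most $e^{-n^2/2}$.

**Lemma 3** *For fixed $x$ and $p$, the following hold with probability tending to one.*

*(i) The points of $S_+\cup\{0,1\}$ are at least $n^{-5}$ apart, and $\operatorname{dist}(x,S_+)\ge n^{-5}$.*

*(ii) Both $S_\pm$ satisfy (4) with $n^{3/4}$ on the right, and $2|S_-|\le n\le2|S_+|-2$.*

*(iii) $1/n\le T\le n$ and $\sum_{y\notin S_-}w/h_-(y)\le n$.*

*(iv) $w\ge(1+1/n)h_+(y)$ for all $y\in S_+$.*

*(v) $G(\xi_p-)\le p-1/n$ and $G(\xi_p)\ge p+1/n$; in particular $\xi_p\in S_-$.*

*(vi) $G$ is sparse.*

**Proof.** The set $S_\pm$ is a Poisson process with intensity $\frac12(n\pm n^{3/4})\rho+O(1)G_0$. By (2), the expected number of violations of (i) is $O(n^2n^{-5/2})$. By Doob's maximal inequality, the counting function deviates from its mean by $O_P(n^{1/2})$ uniformly. This gives (ii).

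The sum in (iii) has mean at most $M$, and $T$ has a fixed gamma law. The expected number of violations of (iv) is at most $M\log(1+1/n)$.

For (v), write $G=BG_1+(1-B)G_2$, where $G_1$ and $G_2$ are the normalized restrictions to $(0,\frac12]$ and $(\frac12,1)$. The variable $B$ has a beta law and is independent of $(G_1,G_2)$. For a discrete distribution, Lebesgue-almost every level lies strictly inside a jump. The relevant level, $p/B$ or $(p-B)/(1-B)$, has a density. Hence $G(\xi_p-)<p<G(\xi_p)$ almost surely.

For (vi), the expected number of pairs within $n^{-9}$ of each other with both weights above $e^{-n^2}/n$ is $O(n^4n^{-9/2})$. The weights below $ne^{-n^2}$ have expected sum at most $Mne^{-n^2}$. Now use $1/n\le T\le n$. ■

## C Proof of Theorem 1

We work on the event of Lemma 3.

### C.1 Step 1: Upper bounds

Take $S=S_-$ and $N=2|S_-|$. The function $A$ vanishes on $S_-$, and $A\le e^{o(n)}/h_-$ by Lemma 2. Since $A\in V_n$, Lemma 3(iii) gives
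$$\int A\,dG'=\int A\,dG\le e^{o(n)}\qquad\text{for all }G'\in I_n(G).\tag{5}$$
Lemmas 1 and 2 now give, uniformly in $y$ and $G'\in I_n(G)$,
$$|G'(y)-G(y)|\le\frac{e^{-n\kappa(y)+o(n)}}{\operatorname{dist}(y,S_-)^2}.\tag{6}$$

Case (a) follows from Lemma 3(i). Case (c) follows from the bound $\int\min\{1,\delta/\operatorname{dist}(y,S_-)^2\}dy\le4|S_-|\sqrt\delta$.

For case (b), let $0<\varepsilon<\min\kappa$ and $u=e^{-n(\kappa(\xi_p)-\varepsilon)/2}$. At $\xi_p\pm u$, the right side of (6) is $e^{-\varepsilon n+o(n)}$. By Lemma 3(v), $G'(\xi_p-u)<p<G'(\xi_p+u)$. The two quantiles thus differ by at most $u$.

### C.2 Step 2: Placing an atom at a given point

Take now $S=S_+$ and $N=2k-2\ge n$. By Lukács' theorem (Szegő, 1975, Theorem 1.21.1), any $f\in V_N$ that is nonnegative on $[0,1]$ can be written
$$f(y)=\{R_1(y)^2+y(1-y)R_2(y)^2\}/Q_N(y),$$
with $R_1$ and $R_2$ of degree less than $k$. Apply Lagrange interpolation on $S$, and then Cauchy–Schwarz, to each of $R_1$ and $R_2$. This gives $f(y)\le\Lambda(y)\int f\,dG$, where
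$$\Lambda(y)=\sum_i\max\Big\{1,\frac{y(1-y)}{x_i(1-x_i)}\Big\}\frac{A(y)}{(y-x_i)^2\,a_i\,G\{x_i\}}.\tag{7}$$
By Lemma 2 and the definition of $S_+$, we have $a_iG\{x_i\}\ge e^{-o(n)}$.

Let $0<\lambda<1/\Lambda(y)$. The functional $f\mapsto\int f\,dG-\lambda f(y)$ is strictly positive on the nonzero nonnegative elements of $V_N$. It therefore lies in the interior of the closed convex cone generated by evaluations at points of $(0,1)$. A convex set and its closure have the same interior, so the functional is a finite positive combination of such evaluations. Consequently,
$$\text{some }G'\in I_n(G)\text{ has }G'\{y\}\ge\lambda.\tag{8}$$

### C.3 Step 3: Lower bounds

*Case (a).* By (7) and Lemma 2, (8) holds at $y=x$ with $\lambda=e^{-n\kappa(x)-o(n)}$. In $(G+G')/2$, move mass $\lambda/2$ from $x$ to $x+\tau$. The integrals of $V_n$ can be restored by changing the masses of $n+1$ other fixed atoms of $G$ by $O(\tau)$, since the linear system is of Vandermonde type. For small $\tau$, we obtain two members of $I_n(G)$ whose distribution functions differ at $x$ by at least $\lambda/3$.

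*Cases (b) and (c).* Fix $\varepsilon>0$ and an atom $\zeta$ of $G$, not depending on $n$. In case (b), take $\zeta=\xi_p$. In case (c), take $\zeta$ in the interior of $J$ with $\kappa(\zeta)\le\kappa_d+\varepsilon$. For large $n$, we have $\zeta\in S_-$.

Put $y=\zeta-e^{-n(\kappa(\zeta)+\varepsilon)/2}$. The logarithmic derivative of $A(z)/(z-\zeta)^2$ is $O(n^7)$ on $[y,\zeta]$. Hence the term of $\zeta$ in (7) is $(1+o(1))/G\{\zeta\}$. The other terms sum to at most $A(y)e^{o(n)}=e^{-\varepsilon n+o(n)}$.

By (8), some $G'\in I_n(G)$ has $G'\{y\}\ge G\{\zeta\}-o(1)$. By (6), $G'(\zeta-n^{-10})=G(\zeta-)+o(1)$. Therefore $G'(y)\ge G(\zeta)-o(1)$.

In case (b), this gives $\xi_p(G')\le y$. In case (c), it gives $G'-G\ge G\{\zeta\}-o(1)$ on $[y,\zeta)$. Since $\varepsilon$ is arbitrary, the theorem follows. ■

## D Proof of Theorem 2

Steps 1 to 4 prove (i), and Step 5 proves (ii). In Steps 1 to 4 we take $S=S_+$ and $N=2k-2$. We condition on the auxiliary variable of the estimator, on $k$, and on the Poisson points with $w\le h_+(y)$.

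The remaining points $(x_i,w_i)_{i\le k}$, ordered by location, have a density with respect to $\prod_idx_i\,d\log w_i$ that is proportional to
$$e^{-\sum_iw_i}\prod_ig(x_i)\,\mathbb 1\{w_i>h_+(x_i)\}.\tag{9}$$

### D.1 Step 1: A flow inside the identified set

Regard $b_i=1/a_i$ as a function of $(x_1,\dots,x_k)$, and put $r_i=\partial b_i/\partial x_i$. The principal part of $1/A$ at $x_i$ is then $b_i(z-x_i)^{-2}+r_i(z-x_i)^{-1}$. Let $\Phi_s$ be the local flow of
$$\dot x_i=b_i/w_i,\qquad\dot w_i=r_i.\tag{10}$$

For $f=R/Q_N\in V_N$, the function $f/A=e^{-nc}R/P^2$ is $O(z^{-2})$ at infinity. Its residues therefore sum to zero:
$$0=\sum_i\{b_if'(x_i)+r_if(x_i)\}=\frac d{ds}\sum_iw_if(x_i).$$
Taking $f=1$ shows that $T$ is constant. When $N\ge n$, the flow thus preserves $\int f\,dG$ for all $f\in V_n$, and the estimator is constant along it.

In the coordinates $(x_i,\log w_i)$, the divergence of (10) is
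$$\sum_i\Big\{\frac{\partial}{\partial x_i}\frac{b_i}{w_i}+\frac{\partial}{\partial\log w_i}\frac{r_i}{w_i}\Big\}=\sum_i\Big\{\frac{r_i}{w_i}-\frac{r_i}{w_i}\Big\}=0.$$
So $\Phi_s$ preserves the measure $\prod_idx_i\,d\log w_i$.

### D.2 Step 2: The flow almost preserves the prior

Let $\mathcal E$ be the event of Lemma 3. In case (c), apply that lemma with a point $x$ interior to $J$ such that $\kappa(x)\le\kappa_d+\varepsilon/4$.

Start the flow in $\mathcal E$. As long as every $x_i$ and $\log w_i$ has moved by at most $e^{-\varepsilon n/4}$, the following hold for large $n$:

- The set $S$ is regular, since its counting function has changed by at most one.
- We have $w_i>h_+(x_i)$, by (3) and Lemma 3(iv).
- We have $b_i/w_i\le e^{o(n)}$, by Lemma 2.
- We have $|r_i/b_i|=\big|Q_N'(x_i)/Q_N(x_i)-2\sum_{j\ne i}(x_i-x_j)^{-1}\big|\le Cn^7$.

All coordinates thus move at speed at most $e^{o(n)}$. It follows that the flow exists and keeps these properties for $0\le s\le\tau:=e^{-\varepsilon n/2}$.

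By (2) and the conservation of $\sum w_i$, the density (9) changes by a factor $1+o(1)$. Since $\Phi_s$ is injective and preserves volume,
$$\Pr(\Phi_s\mathcal D)=(1+o(1))\Pr(\mathcal D)\tag{11}$$
uniformly over measurable $\mathcal D\subset\mathcal E$ and $s\le\tau$. The error is uniform in the conditioning, so (11) also holds unconditionally.

### D.3 Step 3: The flux across a gap

We claim that, uniformly over regular $S$ and $x\in(x_j,x_{j+1})$,
$$\sum_{i\le j}r_i\ge e^{-n\kappa(x)-o(n)}.\tag{12}$$
The $r_i$ may have either sign, so we first express the sum as a probability.

Put $t=z/(1-z)$ and $t_i=x_i/(1-x_i)$. Since $N=2k-2$, we have $dz/A(z)=L(t)\,dt/t$, where
$$L(t)=\frac{z(1-z)}{A(z)}=C_S\,t^{1-2j}\prod_{l\le N}(1+te^{-\beta_l})\prod_{i\le j}\Big(1-\frac{t_i}t\Big)^{-2}\prod_{i>j}\Big(1-\frac t{t_i}\Big)^{-2}$$
and $C_S>0$. Expand $L(t)=\sum_{l\in\mathbb Z}L_lt^l$ in the annulus $t_j<|t|<t_{j+1}$. The function $L(t)/t$ is regular at zero, so the residue theorem gives $\sum_{i\le j}r_i=L_0$.

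The sequence $(L_l)$ is a convolution of two-term and geometric sequences. It is therefore positive and log-concave. The ratios $L_l/L_{l+1}$ are nondecreasing, with limits $t_j$ and $t_{j+1}$. Neither limit is attained, since otherwise a tail of the sequence would be geometric and the corresponding pole would be simple. Thus $t_*=L_0/L_1$ lies in $(t_j,t_{j+1})$. Let $z_*=t_*/(1+t_*)$ and $\delta=\operatorname{dist}(z_*,S)$.

The numbers $L_lt_*^l/L(t_*)$ form a probability distribution on $\mathbb Z$ with a mode at zero. By the product formula, it is the law of a constant plus a sum of independent variables: $N$ Bernoulli variables and $2k$ signed geometric variables.

A geometric variable with ratio $u$ has variance $u/(1-u)^2\le(\log u)^{-2}$. Since $|\log(t_*/t_i)|\ge4\delta$, the total variance is at most $n/\delta^2$. By Chebyshev's inequality, the probability of a mode is at least $\delta/(7\sqrt n)$. Lemma 2 now gives
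$$L_0\ge\frac{\delta}{7\sqrt n}\cdot\frac{z_*(1-z_*)}{A(z_*)}\ge e^{-n\kappa(z_*)-o(n)}.$$
The points $z_*$ and $x$ lie in the same gap, so $\kappa(z_*)=\kappa(x)+o(1)$. This proves (12).

### D.4 Step 4: The lower bound

Let $G_s$, $0\le s\le\tau$, be the distributions along an orbit starting in $\mathcal E$.

No $x_i$ enters $(x-n^{-6},x+n^{-6})$. Hence $G_s-G_{s'}$ is constant on this interval, and $\frac d{ds}G_s(x)=T^{-1}\sum_{x_i<x}r_i$. This derivative is bounded below through (12).

In case (b), the total mass outside $S$ and the relative changes of the $w_i$ are exponentially small. By Lemma 3(v), the quantile therefore stays on the same atom $x_i$. It moves at speed $b_i/w_i\ge e^{-n\kappa(\xi_p)-o(n)}$.

In all three cases, for large $n$,
$$d(G_s,G_{s'})\ge|s-s'|\,e^{-n(\kappa_d+\varepsilon/3)},$$
and $\kappa_d$ varies by at most $o(1)$ along the orbit.

Let $\mathcal B$ be the event in (i). The estimator is constant along the orbit. By the triangle inequality, two times at which the orbit lies in $\mathcal B$ differ by at most $e^{-2\varepsilon n/3+o(n)}=o(\tau)$. On the other hand, (11) gives, uniformly in $s\le\tau$,
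$$\Pr(\mathcal B)\le\Pr(\mathcal B\cap\Phi_s\mathcal E)+1-\Pr(\Phi_s\mathcal E)\le\Pr(\mathcal E\cap\Phi_s^{-1}\mathcal B)+o(1).$$
Averaging over $s\in[0,\tau]$ and applying Fubini's theorem gives $\Pr(\mathcal B)\to0$.

### D.5 Step 5: The posterior attains the bound

The draw $G'=G_n'$ belongs to $I_n(G)$ and has the same marginal law as $G$. It is therefore sparse with probability tending to one. In view of (i), it suffices to show that, on $\mathcal E$, every sparse $G'\in I_n(G)$ satisfies $d(G,G')\le e^{-n\kappa_d+o(n)}$. Case (a) is contained in (6).

Take $S=S_-$ and $N=2k$. Let $C_i=(x_i-n^{-10},x_i+n^{-10}]$, and let $\epsilon_i$ denote any quantity of the form $e^{-n\kappa(x_i)+o(n)}$. We use three facts:

- By (6), $|G-G'|\le\epsilon_i$ at both ends of $C_i$.
- By Lemma 3(iii), $G(C_i\setminus\{x_i\})\le\epsilon_i$.
- By sparsity, $G'(C_i\setminus\{y_i\})\le\epsilon_i$ for some $y_i\in C_i$.

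The function $u_i(y)=A(y)/\{a_i(y-x_i)\}$ belongs to $V_n$. On $C_i$, Lemma 2 gives $|u_i(y)|=|y-x_i|e^{o(n)}$. Off $C_i$, we have $|u_i|\le n^{10}A/a_i$, so by (5) its integral there is at most $\epsilon_i$ under both $G$ and $G'$. The equality $\int u_i\,dG=\int u_i\,dG'$ therefore implies
$$G'\{y_i\}\,|y_i-x_i|\le\epsilon_i.\tag{13}$$

By the three facts, $|G-G'|\le G'\{y_i\}+\epsilon_i$ between $x_i$ and $y_i$, and $|G-G'|\le\epsilon_i$ on the rest of $C_i$. Hence $\int_{C_i}|G-G'|\le\epsilon_i$. Summing over the $C_i$ that meet $J$, and using (6) elsewhere, proves case (c).

In case (b), $\xi_p(G)=x_i$ for some $i$. The three facts and Lemma 3(v) give $G'(y_i-)<p<G'(y_i)$ and $G'\{y_i\}\ge1/n$. So $\xi_p(G')=y_i$, and (13) proves the claim.

Finally, suppose that $(M,G_0)$ is random. Theorem 1 and part (i) follow by conditioning and dominated convergence. Sparsity does not involve the hyperparameters, so Step 5 applies unchanged. ■

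## E Proof of Theorem 3

By conditioning and Fatou's lemma, we may fix the hyperparameters and the auxiliary variable. Shrinking $J$, we may assume that it is compact in $(0,1)$. Fix $\eta>0$.

### E.1 Step 1: Reduction to $2n$ branching variables

Let $l$ be the first level at which $J$ contains at least $4n$ partition sets $B_e$, and select $4n$ of them. Then $2^l\asymp n$. Write $Z_e=G(B_{e0})/G(B_e)$, and condition on all branching variables other than the $4n$ selected $Z_e$.

The distribution $G$ is then affine in $Z=(Z_e)$. For two values $Z$ and $Z'$, the discrepancy $d$ equals $\sum_e\gamma_e|Z_e-Z_e'|$, where the $\gamma_e$ depend only on the conditioning variables. Integrating over $B_{e01}$ alone gives
$$\gamma_e\ge G(B_e)\,Z_{e0}\,|B_{e01}|.$$
Since $g$ is bounded on $J$, the length $|B_{e01}|$ is at least a constant times $2^{-l}$.

The logarithm of $2^{l+1}G(B_e)Z_{e0}$ is a sum of independent terms, the $j$th having mean and variance $O(j^{-2})$. It is therefore tight, uniformly in $e$ and $l$. By Markov's inequality, there is $\gamma>0$ such that, with probability at least $1-\eta$, at least $2n$ of the $\gamma_e$ exceed $\gamma n^{-2}$. Keep $2n$ of these coordinates, and condition on the others.

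### E.2 Step 2: A volume bound

Now $Z\in\mathbb R^{2n}$ has independent coordinates with mean $\frac12$, density at most $Cl$, and variance at most $Cl^{-2}$. With probability at least $1-\eta$, it lies in a fixed Euclidean ball of radius $C_\eta\sqrt n/l$.

The estimator depends on $Z$ only through its orthogonal projection onto an $n$-dimensional subspace. The projection of the ball has volume at most $(C_\eta'/l)^n$.

On each fibre of the projection, the set where $d(G,\widehat G_n)\le\varepsilon/(nl)$ has $\ell^1$-diameter at most $D=2\varepsilon n/(\gamma l)$. By the Cauchy–Binet formula, the fibre projects onto some $n$ coordinates with Jacobian at least $\binom{2n}n^{-1/2}\ge2^{-n}$. So this set has $n$-dimensional volume at most $2^n(2D)^n/n!$. Altogether,
$$\Pr\Big\{d(G,\widehat G_n)\le\frac\varepsilon{nl}\Big\}\le2\eta+(Cl)^{2n}\Big(\frac{C_\eta'}l\Big)^n\frac{(4D)^n}{n!}\le2\eta+(C_\eta''\varepsilon)^n.$$
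For small $\varepsilon$, the last term tends to zero. Since $l\asymp\log n$ and $\eta$ is arbitrary, the theorem follows. ■
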